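# Leave-One-Out *DD*-Plots as Test Samples: Dimension-Free Guarantees for the *DD*-Classifier with Half-Space Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *DD*-classifier uses its training data twice, first to compute two depth functions and then to fit a separating curve in the *DD*-plot. We study the cost of this reuse for half-space depth, assuming only that the two distributions have no atoms. The results also cover depth computed from finitely many directions, provided the projections have continuous distributions. The plot needs one correction: no observation is counted in its own depth. For every fixed rule on the corrected plot, the training error in each class then satisfies the Hoeffding bound for an independent test sample, with the same constants in every dimension. For a fixed nondecreasing curve and labels assigned by fair coin tosses, the number of training errors is exactly binomial. A polynomial of degree $k$ fitted to two samples of size $m$ has risk within $O(\sqrt{k\log m/m})$ of the best such curve on the same plot, and faster rates hold under a margin condition. For each $k\ge2$, a high-dimensional example with finitely many directions shows that this order, including the logarithm, cannot be improved.

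Key words: Classification, *DD*-plot, half-space depth, leave-one-out error, oracle inequality, random Tukey depth.

## 1 Introduction

Li, Cuesta-Albertos and Liu (2012) proposed to classify multivariate data in the *DD*-plot of Liu et al. (1999). Each observation is replaced by its depths with respect to the two training samples, and a polynomial is chosen to separate the two resulting planar clouds. The attraction is that a problem in any dimension seems to become a problem in the plane. However, the plotted points are not independent, because each of them has helped to build the coordinates of the others. It is therefore unclear whether a separation seen in the plot will persist for new observations.

It need not. If both samples are uniform on the same circle, every observation has positive half-space depth in its own sample and zero depth in the other. The diagonal separates the plot perfectly, although the classes are identical. Li et al. (2012) obtain consistency in fixed dimension, assuming that the population plot puts no mass on the candidate curves and that the optimal rule is unique. Their proof uses uniform convergence of sample depth, for which quantitative bounds depend on the dimension (see, e.g., Burr and Fabrizio (2016)).

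In this paper we show that, for half-space depth, it is enough to remove each observation from its own depth count. Under a continuity condition alone, the resulting *leave-one-out DD-plot* has the following properties. 1) For any fixed rule, the training error in a class of size $m$ differs from the true conditional error by more than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$. 2) For a fixed nondecreasing curve, the map from labels to training errors is a bijection, which gives an exact binomial null distribution. 3) The fitted classifier satisfies oracle inequalities that involve neither the dimension nor the number of directions used to compute the depth. 4) In the worst case over the depths considered, fitting a polynomial of degree at least two costs a factor $\sqrt{\log m}$ compared with fitting it on independent data. No such factor is needed to calibrate a nested family of nondecreasing curves to a prescribed error rate.

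The *DD*-classifier extends the maximum depth classifier of Ghosh and Chaudhuri (2005). Later developments include Lange et al. (2014), Paindaveine and Van Bever (2015), Cuesta-Albertos et al. (2017) and Gismondi et al. (2026). We know of no finite-sample, dimension-free risk bound for a curve fitted to a *DD*-plot. General bounds for leave-one-out errors usually rest on stability of the algorithm (Devroye and Wagner (1979), Kearns and Ron (1999), Lei (2025)). For nearest neighbor rules, the exponential bounds of Celisse and Mary-Huard (2018) contain a constant that grows with the dimension. For the mass outside the convex hull, that is, the set of zero depth, the stability method of Chatterjee et al. (2025) gives mean squared error at most $(6d+7)/m$. Some structure is necessary. With an even number $N$ of fair labels, the rule that predicts the majority class has leave-one-out error 1 with probability of order $N^{-1/2}$ (see Nachum et al. (2026) for a detailed study).

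Our method is closest to three other lines of work. Adaptive exposure of a sample goes back to the statistically equivalent blocks of Tukey (1947) and Fraser (1951), which Anderson (1966) applied to classification. Dimension-free results for convex hulls follow from the spatial Markov property (Baldin and Reiß (2016), Last and Molchanov (2022)), and from the two-sided bounds of Campi and Garatti (2023) in terms of the size of a compressed sample. Finally, Blum et al. (1999) observed that the errors of an online learner concentrate like test errors. The new point here is that the *DD*-classifier, which treats its data symmetrically and uses two depths at all levels, has a hidden online structure. For a nondecreasing curve, the pooled sample can be exposed in such an order that each leave-one-out decision is known before the corresponding label.

Section 2 fixes the notation. Section 3 describes the exposure and derives the exact null distribution. Section 4 gives the risk bounds and the lower bound. Section 5 discusses their use, and Section 6 concludes. The proofs are in the Appendix.

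## 2 Background Material on Half-Space Depth and the *DD*-plot

Let $\mathbf X=\{X_1,\dots,X_m\}$ and $\mathbf Y=\{Y_1,\dots,Y_n\}$ be independent random samples from distributions $F$ and $G$ on $\mathbb R^d$, with $m,n\ge2$. The empirical distributions are $F_m$ and $G_n$, and the prior probabilities are $\pi_1,\pi_2>0$.

**Definition 2.1.** For a nonempty set $\mathcal U$ of unit vectors, the *depth* of $z$ with respect to $F$ is
$$D_F(z)=\inf_{u\in\mathcal U}F\{x:u'x\le u'z\}.$$

The whole sphere gives half-space depth. A finite random set of pairs $\pm u$ gives the random Tukey depth of Cuesta-Albertos and Nieto-Reyes (2008), which Li et al. (2012) use in higher dimensions. We assume throughout that one of the following holds.

- **(H1)** $\mathcal U$ is the whole sphere, and $F$ and $G$ have no atoms.
- **(H2)** $\mathcal U$ is a fixed finite or countable set, and $u'X_1$ and $u'Y_1$ have continuous distributions for every $u\in\mathcal U$.

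Directions drawn independently of the data are handled by conditioning on them.

**Definition 2.2.** Put
$$a(z)=\min_{u\in\mathcal U}\#\{i:X_i\ne z,\ u'X_i\le u'z\},\qquad b(z)=\min_{u\in\mathcal U}\#\{j:Y_j\ne z,\ u'Y_j\le u'z\}.$$
The *leave-one-out DD-plot* consists of the points $(a(z)/m,\,b(z)/n)$, $z\in\mathbf X\cup\mathbf Y$.

For a new observation, these coordinates are the usual $(D_{F_m}(z),D_{G_n}(z))$. In the training plot, the points of $\mathbf X$ move left by $1/m$ and those of $\mathbf Y$ move down by $1/n$.

A *rule* is a function $C(a,b)\in\{0,1\}$ of two nonnegative integers, where 1 means assignment to $G$. We write $C[z]=C(a(z),b(z))$. The true error rates, conditional on the training samples, are
$$\alpha(C)=F\{z:C[z]=1\},\qquad \beta(C)=G\{z:C[z]=0\}.$$
The error rates read from the plot are
$$\hat\alpha(C)=\frac1m\#\{i:C[X_i]=1\},\qquad \hat\beta(C)=\frac1n\#\{j:C[Y_j]=0\}.$$
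Set $\Delta=\pi_1\alpha+\pi_2\beta$ and $\hat\Delta=\pi_1\hat\alpha+\pi_2\hat\beta$.

A rule is *monotone* if $C(a,b)=I_{\{b>r(a)\}}$ for a nondecreasing real function $r$. This includes the maximum depth classifier. By Proposition 1 of Li et al. (2012), it is also the form taken by the Bayes rule in the population plot of two unimodal elliptical classes. The *DD*-classifier of degree $k$ minimizes $\hat\Delta$ over
$$\Gamma_k=\Big\{I_{\{b/n>\sum_{i=1}^kc_i(a/m)^i\}}:\ (c_1,\dots,c_k)\in\mathbb R^k\Big\},$$
whose members need not be monotone.

## 3 Sweeping the *DD*-plot

Call a finite set $Z\subset\mathbb R^d$ *admissible* if $\mathcal U$ is the sphere, or if every $u\in\mathcal U$ gives the points of $Z$ distinct projections. Under (H1) or (H2), finitely many independent observations from $F$ and $G$ are almost surely distinct and form an admissible set. Let $\mathcal O$ be a list of the linear orders on $Z$ induced by those $u\in\mathcal U$ that give distinct projections. The list depends only on the set $Z$.

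Suppose that each point of $Z$ has a hidden *status*: it belongs to $\mathbf X$, belongs to $\mathbf Y$, or is a *ghost* that belongs to neither. Let $a_\prec(z)$ and $b_\prec(z)$ count the points of $\mathbf X$ and of $\mathbf Y$ that strictly precede $z$ in the order $\prec$. Fix a function $\varphi(a,b)$ that is nondecreasing in each argument.

The *sweep* opens the points one at a time. At each step, every order $\prec\,\in\mathcal O$ nominates its first unopened point $z$, at the cost $\varphi(a_\prec(z),b_\prec(z))$. The cheapest nomination wins, with ties broken by position in the list, and the status of that point is revealed. This is the greedy principle of Dijkstra (1959).

**Lemma 1** *Let $Z$ be admissible. At every step, the point $z$ to be opened and its cost are determined by the statuses already revealed. Moreover:*

*(i) If $\varphi(a,b)=a$, the cost is $a(z)$.*

*(ii) If $C(a,b)=I_{\{b>r(a)\}}$ is monotone and $\varphi(a,b)=\min\{\lfloor r(a)\rfloor+\frac12,\ b\}$, the cost fails to be an integer exactly when $C[z]=1$.*

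The two depths of a point are usually attained in different directions, and the sweep in (ii) need not have determined both when it opens the point. It has nevertheless determined the side of the curve on which the point falls. This has an exact consequence.

**Theorem 2** *Fix an admissible set of $N$ points and a monotone rule. Label each point as belonging to $\mathbf X$ or to $\mathbf Y$. The map from the vector of labels to the vector of leave-one-out error indicators is a bijection of $\{0,1\}^N$. In particular, if the labels are independent fair coin tosses, the error indicators are independent fair coin tosses, and the number of errors is* $\mathrm{Binomial}(N,1/2)$.

## 4 Properties of the *DD*-classifier

We now allow $F$ and $G$ to be arbitrary, subject to (H1) or (H2). Write $U_{(1)}<\dots<U_{(m)}$ and $V_{(1)}<\dots<V_{(n)}$ for the order statistics of uniform samples on $[0,1]$, with $U_{(0)}=V_{(0)}=0$ and $U_{(m+1)}=V_{(n+1)}=1$.

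**Theorem 3** *The following hold on an extension of the probability space.*

*(i) Fix a Borel set $R$ of triples $(a,b,z)$. Put $p=F\{z:(a(z),b(z),z)\in R\}$ and $K=\#\{i:(a(X_i),b(X_i),X_i)\in R\}$. There is a uniform sample of size $m$ such that $U_{(K)}\le p\le U_{(K+1)}$ almost surely. The analogous statement holds for $G$ and $\mathbf Y$.*

*(ii) For a fixed monotone rule $C$, there are two independent uniform samples such that, almost surely,*
$$U_{(m\hat\alpha(C))}\le\alpha(C)\le U_{(m\hat\alpha(C)+1)},\qquad V_{(n\hat\beta(C))}\le\beta(C)\le V_{(n\hat\beta(C)+1)}.$$

Thus, up to one observation, the training error is a uniform empirical distribution function evaluated at the true error. The point of evaluation is random and may depend on the uniform sample.

**Corollary 4** *(i) For every fixed rule $C$ and every $\varepsilon>0$,*
$$P\{|\hat\alpha(C)-\alpha(C)|>\varepsilon\}\le2e^{-2m\varepsilon^2},\qquad P\{|\hat\beta(C)-\beta(C)|>\varepsilon\}\le2e^{-2n\varepsilon^2}.$$

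*(ii) Let $m,n\to\infty$, and allow $d$, $\mathcal U$, $F$, $G$ and a nonrandom monotone rule $C$ to vary with them. If $\alpha(C)$ and $\beta(C)$ converge in probability to constants $\alpha_0$ and $\beta_0$, then $\sqrt m(\hat\alpha-\alpha)$ and $\sqrt n(\hat\beta-\beta)$ converge jointly in distribution to independent centered normal variables with variances $\alpha_0(1-\alpha_0)$ and $\beta_0(1-\beta_0)$.*

We turn to fitted curves. For a fixed family $\Gamma$ of rules, let $|\Gamma|$ be the number of distinct restrictions to the grid $\{0,\dots,m\}\times\{0,\dots,n\}$. Let $g_B:\mathbb R^d\to\{0,1\}$ be a Bayes rule. For any classifier $g$, let $\mathcal E(g)$ be its misclassification probability minus the Bayes risk. For a rule $C$, $\mathcal E(C)$ refers to the classifier $z\mapsto C[z]$.

**Theorem 5** *Let $\hat C$ minimize $\hat\Delta$ over $\Gamma$, and let $0<\delta<1$.*

*(i) Put*
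$$\varepsilon=\Big(\frac{\pi_1}{\sqrt m}+\frac{\pi_2}{\sqrt n}\Big)\sqrt{\frac12\log\frac{4|\Gamma|}{\delta}}.\tag{4.1}$$
*With probability at least $1-\delta$,*
$$\max_{C\in\Gamma}|\hat\Delta(C)-\Delta(C)|\le\varepsilon\qquad\text{and}\qquad\Delta(\hat C)\le\min_{C\in\Gamma}\Delta(C)+2\varepsilon.$$

*(ii) Assume the margin condition of Tsybakov (2004): for some $c_0>0$ and $\gamma\in(0,1]$, every classifier $g$ satisfies $(\pi_1F+\pi_2G)\{g\ne g_B\}\le c_0\,\mathcal E(g)^\gamma$. Put $\nu=\min(m/\pi_1,n/\pi_2)$ and $t=\log(4(m+n)|\Gamma|/\delta)$. With probability at least $1-\delta$,*
$$\mathcal E(\hat C)\le2\min_{C\in\Gamma}\mathcal E(C)+\Big(\frac{72c_0t}{\nu}\Big)^{1/(2-\gamma)}+\frac{60t}{\nu}.$$

*(iii) For polynomial rules, $\log|\Gamma_k|\le2k\log(m+n)$.*

Suppose $m=n$. If the curve were fitted on new, independent samples, Vapnik–Chervonenkis theory would give the order $\sqrt{k/m}$ in (i). The additional logarithm is not an artifact of the proof.

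**Theorem 6** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $m=n\ge m_0(k)$ and $\pi_1=\pi_2=1/2$. There are a dimension $d$ and distributions $F$ and $G$ with densities on $\mathbb R^d$ such that, for the coordinate directions $\mathcal U=\{\pm e_1,\dots,\pm e_d\}$, with probability at least $3/4$ every minimizer $\hat C$ of $\hat\Delta$ over $\Gamma_k$ satisfies*
$$\Delta(\hat C)-\hat\Delta(\hat C)\ge c\sqrt{\frac{k\log m}{m}},\qquad \Delta(\hat C)-\min_{C\in\Gamma_k}\Delta(C)\ge c\sqrt{\frac{k\log m}{m}}.$$

In the example, the depth carries out a binary search on the sampling fluctuations. Groups of observations that happen to be underrepresented in $\mathbf X$ end up on one side of a polynomial, and overrepresented groups on the other. The dimension required is very large.

## 5 Implementation of the *DD*-classifier

• **The choice of degree and directions**

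The correction of the plot needs no further depth computations. Given finitely many candidate pairs $(k_j,\mathcal U_j)$, $j=1,2,\dots$, let $\varepsilon_j$ be (4.1) for $\Gamma_{k_j}$, with $\delta2^{-j}$ in place of $\delta$. Choose the pair and the rule that minimize $\hat\Delta+\varepsilon_j$. By Theorem 5(i) and a union bound, with probability at least $1-\delta$ the chosen classifier has risk at most $\min_j\{\min_{\Gamma_{k_j}}\Delta+2\varepsilon_j\}$, where each term uses its own depth. No data need to be held out.

• **Controlling one error rate**

One may want to lower the separating curve until a prescribed number of points of $\mathbf X$ are misclassified. For nested monotone rules, such as lines through the origin with nonnegative slopes, the guarantee does not depend on the number of candidates.

**Theorem 7** *Let $C_1\le C_2\le\dots\le C_J$ be fixed monotone rules, with $C_1=0$ on the grid. Fix an integer $0\le q<m$, and let $\hat C$ be the last of these rules with $m\hat\alpha\le q$. Then $E\,\alpha(\hat C)^j\le E\,U_{(q+1)}^j$ for all integers $j\ge1$, and for every $\varepsilon>0$,*
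$$P\Big\{\alpha(\hat C)>\frac{q+1}{m+1}+\varepsilon\Big\}\le e^{-2(m+2)\varepsilon^2}.$$

• **Several classes and other sample spaces**

The proof of Theorem 3(i) uses nothing about $b(z)$ except that it is determined by $z$ and $\mathbf Y$. Hence Corollary 4(i) holds class by class for any fixed rule based on the depths with respect to several classes, including majority voting. Likewise, the projections in (H2) can be replaced by any countable family of real measurable functions, with continuous distributions, on a standard Borel space. This covers projections of functional data.

## 6 Concluding Remarks

For half-space depth, the leave-one-out *DD*-plot reports the performance of a separating curve with an accuracy that does not depend on the dimension. This does not mean that the plot is always informative. Our oracle inequalities compare the fitted curve with other curves on the same sample plot. In high dimension most observations may have zero depth, and the corrected plot then shows this by placing them at the origin.

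We have not shown that the logarithm in Theorem 5 is needed under (H1), or for $k=1$. The sweep also relies on the depth being a minimum of ranks, so we make no claim for Mahalanobis, projection or simplicial depth.

## 7 Appendix

**Proof of Lemma 1** We first check that, for $z\in Z$,
$$a(z)=\min_{\prec\in\mathcal O}a_\prec(z),\qquad b(z)=\min_{\prec\in\mathcal O}b_\prec(z).\tag{7.1}$$
This is immediate if every $u\in\mathcal U$ gives distinct projections. If $\mathcal U$ is the sphere, directions $v$ with distinct projections are dense. For such $v$ close enough to a given $u$, we have $\{x\in Z:v'x<v'z\}\subset\{x\in Z\setminus\{z\}:u'x\le u'z\}$. Restricting the minimum to these directions therefore does not change it.

All predecessors of a nominee in its nominating order have been opened. Hence all nominations and their costs are known. Suppose that $z$ wins at cost $w$, and let $\prec$ be any order, with nominee $z^*$. Since $z$ is unopened, $z^*\preceq z$, and so
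$$\varphi(a_\prec(z),b_\prec(z))\ge\varphi(a_\prec(z^*),b_\prec(z^*))\ge w.$$
Thus $w=\min_\prec\varphi(a_\prec(z),b_\prec(z))$, and (i) follows from (7.1). In (ii), interchanging the minima and using the monotonicity of $r$ gives
$$w=\min\{\lfloor r(a(z))\rfloor+\tfrac12,\ b(z)\}.$$
This fails to be an integer exactly when $b(z)\ge\lfloor r(a(z))\rfloor+1$, that is, when $b(z)>r(a(z))$. ∎

**Proof of Theorem 2** We recover the labels from the error indicators by running the sweep of Lemma 1(ii). The labels recovered so far determine the next point $z$ and the decision $C[z]$. This decision and the error indicator of $z$ determine its label. The map is therefore injective, and hence bijective. ∎

**Proof of Theorem 3** We begin with (ii). Add $M$ independent ghosts from $F$ to $\mathbf X$, and $M$ from $G$ to $\mathbf Y$, obtaining sets $Z_F$ and $Z_G$. Condition on these two unordered sets. Then $\mathbf X$ and $\mathbf Y$ are independent uniformly chosen subsets of sizes $m$ and $n$.

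Run the sweep of Lemma 1(ii) on $Z_F\cup Z_G$. Just before a point $z\in Z_F$ is opened, give it a slot in $\{1,\dots,m+M\}$: the smallest free slot if $C[z]=1$, and the largest free slot otherwise. Treat the points of $Z_G$ in the same way with a separate array $\{1,\dots,n+M\}$, using the smallest free slot when $C[z]=0$. Let $S$ and $T$ be the sets of slots received by $\mathbf X$ and $\mathbf Y$.

The pair $(S,T)$ determines the pair of sets $(\mathbf X,\mathbf Y)$. Indeed, the earlier statuses determine the next point and its slot, and membership of that slot in $S$ or $T$ gives the next status. This is an injection between two sets of cardinality $\binom{m+M}{m}\binom{n+M}{n}$. Consequently $S$ and $T$ are independent uniform subsets of their arrays.

Let $W$ be the number of $z\in Z_F$ with $C[z]=1$. These points occupy the slots $1,\dots,W$, and $m\hat\alpha$ of them belong to $\mathbf X$. Writing $S_{(i)}$ for the ordered elements of $S$, with $S_{(0)}=0$ and $S_{(m+1)}=m+M+1$, we obtain
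$$S_{(m\hat\alpha)}\le W\le S_{(m\hat\alpha+1)}.\tag{7.2}$$
The same holds for $T$, $n\hat\beta$ and the number $W'$ of $z\in Z_G$ with $C[z]=0$.

Divide the two sets of inequalities by $m+M+1$ and $n+M+1$, and let $M\to\infty$. The ghosts do not affect the functions $a$ and $b$. By the law of large numbers, the rescaled $W$ and $W'$ converge almost surely to $\alpha$ and $\beta$. The rescaled ordered slots converge in distribution to the order statistics of two independent uniform samples. The joint laws of these variables, the training data and $(\alpha,\beta,\hat\alpha,\hat\beta)$ are tight. Since $m\hat\alpha$ and $n\hat\beta$ take finitely many values, the inequalities define a closed set. Any subsequential limit is therefore the required coupling.

For (i), condition on $\mathbf Y$, so that $b(\cdot)$ is a known function, and sweep $Z_F$ alone with $\varphi(a,b)=a$. By Lemma 1(i), we know whether $(a(z),b(z),z)\in R$ before $z$ is opened. Assign the smallest free slot if this is so, and the largest otherwise. The rest of the argument is unchanged. ∎

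**Proof of Corollary 4** Let $\mathbb U_m$ be the empirical distribution function of the uniform sample, and let $\Lambda=\sup_x|\mathbb U_m(x)-x|$. The inequalities $U_{(K)}\le p\le U_{(K+1)}$ imply
$$|K/m-p|\le\Lambda,\qquad |K/m-\mathbb U_m(p)|\le1/m.\tag{7.3}$$
Part (i) follows from the inequality $P(\Lambda>\varepsilon)\le2e^{-2m\varepsilon^2}$ of Massart (1990).

For (ii), (7.3) and the asymptotic equicontinuity of the uniform empirical process give
$$\sqrt m(\hat\alpha-\alpha)=\sqrt m(\mathbb U_m(\alpha_0)-\alpha_0)+o_P(1).$$
A similar expansion holds for $\beta$, and Theorem 3(ii) makes the two leading terms independent. ∎

**Proof of Theorem 5** Part (i) follows from Corollary 4(i) and a union bound over the $|\Gamma|$ restrictions and the two classes.

For (iii), the positivity sets of a translate of a $k$-dimensional space of functions have VC dimension at most $k$ (Wenocur and Dudley (1981)). Sauer's lemma gives
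$$|\Gamma_k|\le\{(m+1)(n+1)+1\}^k\le(m+n)^{2k}.$$

For (ii), Bernstein's inequality shows that, with probability at least $1-2me^{-t}$,
$$|\mathbb U_m(x)-x|\le\sqrt{2xt/m}+t/m\qquad\text{for all }x\in\{0,1/m,\dots,1\}.$$
By monotonicity of $\mathbb U_m$, (7.3) and $t\ge1$, each fixed region in Theorem 3(i) then satisfies
$$|K/m-p|\le\sqrt{2pt/m}+5t/m$$
with at least the same probability. Apply this to the regions $\{C=1,g_B=0\}$ and $\{C=0,g_B=1\}$, for both classes and all $C\in\Gamma$. The total probability of failure is at most $\delta$.

Let $\hat{\mathcal E}(C)$ be $\hat\Delta(C)$ minus the prior-weighted training error of $g_B$, and put $e_0=(72c_0t/\nu)^{1/(2-\gamma)}$. Summing the four inequalities with their prior weights, and using Cauchy–Schwarz and the margin condition, we get
$$|\hat{\mathcal E}(C)-\mathcal E(C)|\le\sqrt{\frac{8c_0t\,\mathcal E(C)^\gamma}{\nu}}+\frac{20t}\nu=\frac{e_0^{1-\gamma/2}\mathcal E(C)^{\gamma/2}}3+\frac{20t}\nu\le\frac{\mathcal E(C)}3+w,$$
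where $w=e_0/3+20t/\nu$. Since $\hat{\mathcal E}(\hat C)\le\hat{\mathcal E}(C)$, it follows that $\frac23\mathcal E(\hat C)\le\frac43\mathcal E(C)+2w$ for every $C\in\Gamma$. ∎

The proof of Theorem 6 combines two known mechanisms. One is the binary search that makes thresholds hard to learn online (Littlestone (1988)). The other is the sharp concentration of an extreme of many independent variables, as in the random energy model of Derrida (1981). We use the latter in the following form.

**Lemma 8** *Let $m$ exceed a sufficiently large absolute constant. Suppose that $m^{-1/4}\le\theta\le1/2$, $m^{3/4}\le N_0\le m$ and $\theta/100\le x\le\theta/2$. Put*
$$g(\theta,x)=\log\frac{1-x}{1-\theta}\Big/\log\frac{\theta(1-x)}{x(1-\theta)}.$$
*There is an integer $M(\theta,x,N_0)$ such that, for each integer $N$ with $|N-N_0|\le\sqrt{N_0}\log m$, the minimum of $M(\theta,x,N_0)$ independent* $\mathrm{Binomial}(N,\theta)$ *variables is within $2\log^3m$ of*
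$$xN_0+g(\theta,x)(N-N_0)$$
*with probability at least $1-1/m$.*

**Proof of Lemma 8** Put
$$H(N,j)=j\log\frac j{N\theta}+(N-j)\log\frac{N-j}{N(1-\theta)},\qquad M=\lceil e^{H(N_0,xN_0)}\rceil.$$
For integers $0<j\le\theta N$, the standard entropy bounds are
$$\frac{e^{-H(N,j)}}{N+1}\le P\{\mathrm{Binomial}(N,\theta)\le j\}\le e^{-H(N,j)}.$$
At $(N_0,xN_0)$, the derivatives $H_N$ and $-H_j$ are the numerator and denominator of $g$. The numerator is at most $2\theta$ and the denominator is at least $\log2$. When $N/N_0$ and $j/(xN_0)$ are close to 1, we have $H_{NN}=O(\theta/N_0)$, $H_{Nj}=O(1/N_0)$ and $H_{jj}=O(1/(\theta N_0))$.

Let $j_\pm$ be the integers nearest to $xN_0+g(\theta,x)(N-N_0)\pm\log^3m$. The remainder in the first-order Taylor expansion of $H(N,j_\pm)$ is $O(\log^2m)$. Hence
$$H(N,j_-)\ge\log M+\tfrac12\log^3m,\qquad H(N,j_+)\le\log M-\tfrac12\log^3m.$$
The minimum is at most $j_-$ with probability at most $Me^{-H(N,j_-)}$. It exceeds $j_+$ with probability at most $\exp\{-Me^{-H(N,j_+)}/(N+1)\}$. Both bounds are $o(1/m)$. ∎

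**Proof of Theorem 6** Fix $k\ge2$ and let $m=n\to\infty$. Constants in $O(\cdot)$ may depend on $k$. Put
$$\rho=10^{-6},\quad L=\Big\lfloor\frac{\log m}{4\log(1/\rho)}\Big\rfloor,\quad\theta_s=\rho^s,\quad\mu=\frac m{2kL},\quad\mu'=\mu-\frac{\sqrt\mu}{10}.$$
For $1\le h\le k$ and $1\le s\le L+1$, put
$$u_h=\frac18+\frac h{100k},\qquad\tau_{hs}=mu_h+\sum_{i<s}\frac{\theta_i\mu}4,\qquad r_0(t)=t\Big(\frac15-\frac tm\Big).$$
On the interval $[m/8,\,0.14m]$, which contains all $\tau_{hs}$ for large $m$, we have $-0.08\le r_0'\le-0.05$ and $0.03\le4r_0/m\le0.04$. For $s\le L$, use Lemma 8 to define
$$M_s=M(\theta_s,\theta_s/4,\mu),\qquad M'_{hs}=M(1/2,\ 4r_0(\tau_{hs})/m,\ m/4).$$

*Step 1: The distributions.* Each observation has a hidden type and independent uniform marks $w_1,w_2,\dots$. There are four special types $A,A',B,B'$, and $kL$ *groups* $(h,s)$ with $h\le k$ and $s\le L$. Under $F$, types $A$ and $A'$ have probability $1/4$ each, and each group has probability $\mu/m$. Under $G$, type $B$ has probability $1/4$, each group has probability $\mu'/m$, and $B'$ has the remaining probability.

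We define two kinds of ordered partitions of the space of types and marks. For each group $(h,s)$ and each choice of indices $\ell_i\le M_i$, $i<s$, a partition of the first kind has the successive pieces
$$\begin{gathered}[B],\ [A;\,w_1\le4u_h],\ [(h,1);\,w_{\ell_1}\le\theta_1],\ \dots,\ [(h,s-1);\,w_{\ell_{s-1}}\le\theta_{s-1}],\\ [(h,s)],\ [\text{rest of }A],\ [\text{rest of all groups}],\ [A'\cup B'].\end{gathered}$$
For each group $(h,s)$ and each $\ell\le M'_{hs}$, a partition of the second kind has the successive pieces
$$[A],\ [B;\,w_\ell\le1/2],\ [(h,s)],\ [\text{rest of }B],\ [\text{all other groups}],\ [A'\cup B'].$$

Each partition supplies $Q$ coordinates of the observation. Each of these equals the index of the piece containing the observation plus a new independent uniform variable on $(0,1)$. This defines distributions $F$ and $G$ with densities.

The *ideal* value of $a(z)$ is the smallest number of points of $\mathbf X$ in the pieces strictly to one side of the piece of $z$, taken over all partitions and both sides. Define the ideal $b(z)$ similarly. The actual values equal the ideal ones if, for every partition, the added uniform variable of $z$ is smaller than those of all other training points in some coordinate, and larger in another.

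Take $Q$ so large that this holds for all training points and one new point with probability at least $1-1/m$. By Markov's inequality, the conditional probability of a discrepancy for a new point is $O_P(1/m)$ under either class. Using ideal values therefore leaves $\hat\Delta$ unchanged with probability tending to one, and changes $\Delta$ by $O_P(1/m)$ uniformly over all rules. We use ideal values from now on.

*Step 2: The plot.* Let $\mu+\xi_{hs}$ and $\mu'+\zeta_{hs}$ be the numbers of points of $\mathbf X$ and $\mathbf Y$ in group $(h,s)$. Let $N_h$ count the training points in $[A;w_1\le4u_h]$, and let $N_B$ count those of type $B$. Define
$$\phi_{hs}=\min_{\ell\le M_s}\#\big(\mathbf X\cap[(h,s);w_\ell\le\theta_s]\big),\qquad\psi_{hs}=\min_{\ell\le M'_{hs}}\#\big(\mathbf Y\cap[B;w_\ell\le1/2]\big),$$
and put $t_{hs}=N_h+\sum_{i<s}\phi_{hi}$ for $s\le L+1$.

The assertions in this step and the next hold simultaneously with probability tending to one. By Chebyshev's inequality, each special type has at least $m/5$ training points, all $|\xi_{hs}|\le\sqrt\mu\log m$, and $|N_B-m/4|\le\sqrt m\,L^{1/4}$. For $\theta\le1/100$ we have $\theta/2\le g(\theta,\theta/4)\le\theta$. Lemma 8 thus gives
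$$e_{hs}:=\phi_{hs}-\theta_s\mu/4=\gamma_s\theta_s\xi_{hs}+O(\log^3m),\qquad\tfrac12\le\gamma_s\le1.\tag{7.4}$$
By (7.4) and Markov's inequality, $\sigma_h:=t_{h,L+1}-\tau_{h,L+1}=O(\sqrt m\,L^{1/4})$.

Set $v_h=g(1/2,\,4r_0(\tau_{h,L+1})/m)(N_B-m/4)$, which is also $O(\sqrt m\,L^{1/4})$, and set $\epsilon_s=\theta_s\sqrt\mu\,L^{-1/4}$. Note that $L\log^3m=o(\epsilon_s)$ uniformly in $s\le L$. The function $g(1/2,\cdot)$ is Lipschitz on $[0.03,0.04]$, and $\tau_{h,L+1}-\tau_{hs}=O(\theta_s\mu)$. A second application of Lemma 8 gives
$$\psi_{hs}=r_0(\tau_{hs})+v_h+O(\epsilon_s).\tag{7.5}$$

Each special type lies in an extreme piece of some partition, so its points have $(a,b)=(0,0)$.

Now consider a point of group $(h,s)$. Counting from the right includes all of $A'\cup B'$. Counting from the left in a partition of the first kind includes all of $B$. It also includes either all of $A$, or $[A;w_1\le4u_h]$ together with one marked piece from each group $(h,i)$, $i<s$. The least $\mathbf X$-count in the latter case is $t_{hs}$. Counting from the left in a partition of the second kind includes all of $A$. It includes all of $B$ unless the partition belongs to $(h,s)$, in which case the least $\mathbf Y$-count is $\psi_{hs}$. Both $t_{hs}$ and $\psi_{hs}$ are below $m/5$. Hence the whole group is plotted at the single point
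$$(a,b)=(t_{hs},\psi_{hs}).$$

Every rule in $\Gamma_k$ assigns $(0,0)$ to $F$. If $\mathcal S$ is the set of groups that $C$ assigns to $G$, then
$$\Delta(C)=\frac12+\frac{|\mathcal S|\sqrt\mu}{20m},\qquad\hat\Delta(C)=\frac12+\frac1{2m}\sum_{\mathcal S}\Big(\xi_{hs}-\zeta_{hs}+\frac{\sqrt\mu}{10}\Big).\tag{7.6}$$
The line $r(t)=10t$ gives $\mathcal S=\emptyset$, so $\min_{\Gamma_k}\Delta=1/2$.

*Step 3: A polynomial that sorts the groups.* Let $r$ be the polynomial of degree at most $k$ with
$$r(0)=0,\qquad r(t_{h,L+1})=r_0(\tau_{h,L+1})+v_h\quad(h=1,\dots,k).$$
Since $k\ge2$, the difference $r-r_0$ has degree at most $k$. Its values at the $k+1$ nodes are $O(\sqrt m\,L^{1/4})$, and the nodes are at least $m/(200k)$ apart. By Lagrange's formula, its derivative is $O(L^{1/4}/\sqrt m)$ on $[0,m]$.

Because $r_0''=-2/m$, the same bound holds for the derivative of $r(t)-r_0(t-\sigma_h)-v_h$. This function vanishes at $t_{h,L+1}$, and $t_{h,L+1}-t_{hs}=O(\theta_s\mu)$, so its value at $t_{hs}$ is $O(\epsilon_s)$. Also $t_{hs}-\sigma_h=\tau_{hs}-\sum_{i=s}^Le_{hi}$. From (7.5) and the mean value theorem,
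$$\psi_{hs}-r(t_{hs})=-\lambda_{hs}\sum_{i=s}^Le_{hi}+O(\epsilon_s),\qquad0.05\le\lambda_{hs}\le0.08.\tag{7.7}$$

Call a group *ambiguous* if
$$|\xi_{hs}|\le\omega_{hs}:=2\sum_{i>s}\rho^{i-s}|\xi_{hi}|+L^{-1/5}\sqrt\mu.$$
For any other group, (7.4) shows that the term $i=s$ determines the sign in (7.7). Such a group is assigned to $G$ by $r$ exactly when $\xi_{hs}<0$.

*Step 4: Conclusion.* Put $\Xi=kL\sqrt\mu=\sqrt{kLm/2}$, so that $\sqrt m=o(\Xi)$. For the polynomial $r$, the sum in (7.6) is at most
$$\sum_{h,s}\min(\xi_{hs},0)-\sum_{\xi_{hs}<0}\zeta_{hs}+\frac\Xi{10}+\sum_{\rm ambiguous}(\omega_{hs}+|\zeta_{hs}|).$$
The first term has mean $-\{(2\pi)^{-1/2}+o(1)\}\Xi$, by the central limit theorem and uniform integrability. Its variance is $O(m)$ by the Efron–Stein inequality. Given the types of $\mathbf X$, the second sum is a centered binomial variable, so it is $O_P(\sqrt m)$.

For large $m$ we have $E\omega_{hs}\le3\rho\sqrt\mu$. A group is thus ambiguous with probability at most
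$$P(|\xi_{hs}|\le\sqrt{\rho\mu})+P(\omega_{hs}>\sqrt{\rho\mu})\le4\sqrt\rho.$$
Ambiguity is independent of $\mathbf Y$, so the last sum has mean at most $7\sqrt\rho\,\Xi=0.007\,\Xi$. It is at most $0.07\,\Xi$ with probability at least $0.9$.

Thus, with probability at least $0.9-o(1)$, the sum in (7.6) is at most $-\Xi/5$ for $r$, and therefore for every minimizer $\hat C$. This gives
$$\Delta(\hat C)-\hat\Delta(\hat C)\ge\Xi/(10m).$$

Next, by Markov's inequality, $\sum_{h,s}(\xi_{hs}-\zeta_{hs}+\sqrt\mu/10)^2\le30kL\mu$ with probability at least $0.9$. On both events, Cauchy–Schwarz shows that the set $\mathcal S$ of any minimizer satisfies $(\Xi/5)^2\le30kL\mu|\mathcal S|$, that is, $|\mathcal S|\ge kL/750$. By (7.6),
$$\Delta(\hat C)-\min_{\Gamma_k}\Delta\ge\Xi/(15000m).$$
The events used have joint probability at least $0.8-o(1)$. Finally, $\Xi/m\ge\sqrt{k\log m/(120m)}$ for large $m$, and the $O_P(1/m)$ error from Step 1 is negligible. ∎

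**Proof of Theorem 7** Condition on $\mathbf Y$. Define the score $s(a,b)=\min\{l:C_l(a,b)=1\}$, with value $\infty$ if there is no such $l$. It is nondecreasing in $a$. Add $j$ independent ghosts from $F$ to $\mathbf X$, obtaining a set $Z$, and write $s(z)=s(a(z),b(z))$.

Then $E\,\alpha(\hat C)^j$ is the probability that $\hat C$ assigns all the ghosts to $G$. On this event there is an index $l$ such that every ghost, and at most $q$ points of $\mathbf X$, have $s(z)\le l$.

Condition also on the set $Z$, and expose its points as follows. Let $\tilde a(z)$ be the minimum, over $\mathcal O$, of the number of predecessors of $z$ not yet known to be ghosts. Put $\tilde s(z)=s(\tilde a(z),b(z))$, so that $\tilde s(z)\ge s(z)$. At each step, expose an unexposed point with least $\tilde s$, breaking ties in a fixed way. The choice depends only on the statuses already exposed. As in the proof of Theorem 3, the steps at which ghosts appear form a uniform $j$-subset of $\{1,\dots,m+j\}$.

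We claim that, while some ghost is unexposed, there is an unexposed ghost with $\tilde s=s$. Among the unexposed ghosts, take the one, $z$, that comes first in the sweep of Lemma 1(i). That sweep opens $z$ through an order $\prec$ with $a_\prec(z)=a(z)$, and it opens all predecessors of $z$ in $\prec$ earlier. By the choice of $z$, the ghosts among those predecessors have already been exposed. Hence $\tilde a(z)\le a_\prec(z)=a(z)$, which proves the claim.

On the event above, every point exposed up to and including the last ghost therefore has $s\le\tilde s\le l$ when it is exposed. All the ghosts thus appear within the first $j+q$ steps. Consequently
$$E\,\alpha(\hat C)^j\le\binom{j+q}j\Big/\binom{m+j}j=\prod_{i=1}^j\frac{q+i}{m+i}=E\,U_{(q+1)}^j.$$

Summing the exponential series gives $Ee^{\lambda\alpha(\hat C)}\le Ee^{\lambda U_{(q+1)}}$ for $\lambda\ge0$. Marchal and Arbel (2017) show that a $\mathrm{Beta}(p_1,p_2)$ variable $W$ satisfies
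$$Ee^{\lambda(W-EW)}\le\exp\{\lambda^2/(8(p_1+p_2+1))\}.$$
Since $U_{(q+1)}$ is $\mathrm{Beta}(q+1,m-q)$, Chernoff's bound completes the proof. ∎
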